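# WHEN THE JUMPRELU OBJECTIVE FAILS TO IDENTIFY FEATURE RANKINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sparse autoencoder (SAE) can be edited so that two features exchange places in an ablation ranking while the reconstruction stays fixed. The known edit raises the sparsity penalty, and it was left open whether the ambiguity persists among trained, loss-matched SAEs. We answer this for local and global minimizers of the population JumpReLU objective on normalized activations, with thresholds either capped or allowed their step-function limit. Suppose the activations have a positive continuous density, the sparsity price exceeds twice the variance in every direction, and competitive reconstructions are lossy. Then the objective has a family of *local minimizers* with one encoder and one reconstruction, in which $q$ decoder rows are arbitrary vectors of large norm. Their loss is lower than that of every SAE with $3q$ fewer features. Under the first two assumptions, *global* minimizers exist and their reconstruction determines their features. This protection depends on the density having no gaps. For separated two-dimensional concepts in superposition, at matched width with small price and noise, global minimizers with identical reconstructions and firing patterns rank the concepts in every possible order under a linear readout.

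## 1 INTRODUCTION

Circuit analyses often rank SAE features by the effect of ablating them (Marks et al., 2025). Anonymous (2027) showed that finitely many intervention outcomes need not determine such a ranking. Their edit turns a dead unit into a copy of a live one and gives the two cancelling decoder components. The copy costs one unit of $L_0$ wherever it fires, so the training objective tells the edited SAE from the original. They leave open whether rankings can be reversed within a trained, loss-matched family. The question matters because a learned dictionary has no architectural basis to fall back on: its features are justified by the objective that selected them. We ask: *if two SAEs both minimize the objective and reconstruct every input identically, must they rank their features alike?* The answer depends on whether the minimum is local or global, and on whether the data have gaps.

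**Contributions.**

1. **Local optimality does not identify rankings** (Thm. 1, Cor. 1). For every positive continuous density on the sphere, in a sparse and lossy regime, we construct near-optimal local minimizers with identical activations and reconstruction. They assign arbitrary decoder directions to $q$ features.
2. **Cancellation locks redundant features in place** (Prop. 2). Once the cancelling writes are large, any small separation of their gates raises the loss at first order, by more than the sparsity penalty can repay.
3. **Global minimizers exist and are rigid** for positive continuous densities in the sparse regime (Prop. 1, Thm. 2). No generative model of the features and no bound on decoder weights is assumed.
4. **Gaps restore the ambiguity at the global optimum** (Thm. 3). This holds throughout a neighborhood of a model of two-dimensional concepts in superposition, at matched width and small sparsity price.

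## 2 SETUP

Inputs $x\sim\mu$ lie on the unit sphere $X\subset\mathbb R^d$, with $d\ge3$. Call $\mu$ *full* if it has a continuous, strictly positive density $\rho$ with respect to the uniform probability measure. Write $\Sigma$ for its covariance and $\|\Sigma\|$ for the largest eigenvalue.

**Notation.** A *gate* is an affine function $s(x)=\langle n,x\rangle-t$ with $\|n\|=1$. Feature $i$ has a gate $s_i$, a decoder row $v_i\in\mathbb R^d$, and activation

$$a_i=z_i\,\mathbf 1[s_i>0],\qquad z_i=\alpha_is_i+\beta_i,\qquad \alpha_i,\beta_i\ge0\text{ not both zero}.$$

The JumpReLU unit with pre-activation $\langle w,x\rangle+b_{\rm enc}$ and threshold $\theta$ has $\alpha=\|w\|$, $\beta=\theta$, $n=w/\|w\|$ and $t=(\theta-b_{\rm enc})/\|w\|$. Fix any $\Theta\in(3,\infty]$ and require $\beta_i/\alpha_i\le\Theta$. A finite $\Theta$ caps the normalized thresholds. The choice $\Theta=\infty$ imposes no cap and admits the limiting step function $\alpha=0$. All results hold for both choices.

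An SAE $f$ of width $m$ reconstructs $\hat x=b+\sum_ia_i(x)v_i$, and $a_iv_i$ is the *write* of feature $i$. For a price $\lambda>0$, the objective of Rajamanoharan et al. (2024) is

$$\mathcal L(f)=\mathbb E\,\ell_f(x),\qquad \ell_f(x)=\|x-\hat x\|^2+\lambda\,\#\{i:s_i(x)>0\}.$$

Its infimum at width $m$ is $L_m^\star$. The *frequency* of a feature is $p_i=\mu(s_i>0)$, and the feature is *live* if $p_i>0$. For a downstream readout $\Psi:\mathbb R^d\to\mathbb R$, the ablation effect is

$$\tau_i(x)=\Psi(x)-\Psi\big(x-a_i(x)v_i\big).$$

**Definition 1** (Twins)**.** Two SAEs of equal width are *twins* if, on almost every input, they have the same reconstruction and the same features fire. Twins have equal loss input by input.

## 3 LOCAL OPTIMALITY NEED NOT IDENTIFY FEATURE RANKINGS

**Lemma 1** (Exact redistribution in a triple)**.** *Let three features share a gate $s$ and have $z=s+1,\ s+2,\ s+3$. For any $J,u,\xi\in\mathbb R^d$, the decoder rows*

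$$\xi,\qquad 3u-J-2\xi,\qquad J-2u+\xi \tag{1}$$

*give the total write $\mathbf 1[s>0]\,(J+su)$, which does not depend on $\xi$.*

This follows by expanding. The triple pays for three features and does the work of at most two. The theorem shows that small parameter changes can nevertheless be unable to exploit this waste.

**Theorem 1** (Non-identification among local minimizers)**.** *Let $\mu$ be full, $q\ge1$ and $m\ge3q$. Assume*

*(H1) Sparse regime:* $\lambda>2\|\Sigma\|$.

*(H2) Lossy regime: no width-$m$ SAE with loss at most $L^\star_{m-3q}$ has $\|x-\hat x\|^2\le3\lambda$ almost everywhere.*

*Then there are a constant $C$ and a width-$m$ encoder, with $q$ designated live features whose firing sets are distinct, such that the following holds. For every $\xi=(\xi_1,\dots,\xi_q)$ with all $\|\xi_g\|\ge C$, there is an SAE $f_\xi$ with that encoder whose designated decoder rows are $\xi_1,\dots,\xi_q$, and*

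1. *each $f_\xi$ is a local minimizer of $\mathcal L$, jointly in all parameters;*
2. *all $f_\xi$ have the same reconstruction on $\mathbb R^d$, so they are twins, and $m-3q$ ordinary features have the same decoder rows in all of them;*
3. *their common loss satisfies $\mathcal L(f_\xi)<L^\star_{m-3q}\le L_m^\star+3q\|\Sigma\|$.*

The activations of every feature are identical across the family. The inputs on which a designated feature fires therefore place no constraint on the direction in which it writes.

The proof has two steps. Let $\mathcal T_q$ be the class of width-$m$ SAEs in which $q$ fixed disjoint triples of features each share a gate. We call each triple, and each remaining single feature, a *bundle*.

**Proposition 1** (The tied optimum exists)**.** *If $\mu$ is full and (H1) holds, then $\mathcal L$ attains its infimum on $\mathcal T_q$ for every $0\le q\le m/3$. Some minimizer has its live bundles on distinct hyperplanes, each with frequency below $1/2$.*

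Compactness alone does not give this. Features with colliding gates and diverging decoders converge to gated linear maps outside the architecture. We classify these limits and show that each can be strictly improved (App. A.2).

**Proposition 2** (Locking)**.** *Let $\mu$ be full. Let $f^\circ\in\mathcal T_q$ have its triples on distinct hyperplanes, with frequencies in $(0,1)$. Obtain $f_\xi$ by rewriting triple $g$ in the form (1) with vector $\xi_g$. There is a $C$ such that, if all $\|\xi_g\|\ge C$, every $f$ sufficiently close to $f_\xi$ satisfies*

$$\mathcal L(f)\ \ge\ \mathcal L(\bar f)+\sum_g\eta_g .$$

*Here $\bar f\in\mathcal T_q$ gives each triple of $f$ the gate of its first member, and $\eta_g$ is the largest distance that a gate of triple $g$ moves.*

Separating the gates by $\eta$ breaks the cancellation on a set of mass of order $\eta$, at a cost of order $\|\xi_g\|^2\eta$. The possible gain, including saved sparsity penalty, is of order $(1+\|\xi_g\|)\eta$. The loss therefore acts as an exact penalty for the tie, and a tied optimum becomes a local optimum of the untied problem.

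**From decoder rows to rankings.** Call a readout *open* if its range is an open interval and it takes every value in that interval outside every ball. Nonconstant affine readouts are open. So is a nonzero logit difference of a pre-norm transformer with a stabilized final RMSNorm, as a function of the final-token stream (App. A.3).

**Corollary 1** (Arbitrary rankings)**.** *In the family of Theorem 1:*

1. *Let $\Psi$ be open, and choose for each $g$ an input $x_g$ on which designated feature $g$ fires. The exact effects $\tau_g(x_g)$ take every combination of values in the intervals $\Psi(x_g)-\operatorname{range}\Psi$. The designated features can thus be put in any order, and each can be placed above or below any ordinary feature at its input.*
2. *Let $\Psi$ be affine and nonconstant, and average over a distribution on $X$ under which every designated feature fires with positive probability. The mean designated effects take every value in $\mathbb R^q$.*

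**What the ambiguity survives.** By Lemma 1, the members agree on interventions on the input, the reconstruction or ordinary features. They agree on ablations and interchanges of whole triples. They also agree on every feature ablation at inputs where no triple fires, which is the kind of probe used in the SAE experiment of Anonymous (2027). The loss and the co-activation statistics are identical as well.

**The hypotheses.** For centered isotropic data, (H1) reads $\lambda>2/d$. (H2) holds whenever competitive SAEs have mean squared error above the price of three firings. It also has a sufficient condition in terms of $\mu$, $m$ and $\lambda$ alone.

**Proposition 3** (An explicit lossy regime)**.** *For full $\mu$, (H2) holds for every $q\le m/3$ if*

$$d\ge4/\lambda+2\qquad\text{and}\qquad2\,(\max\rho)\,(m+1)^{2/\lambda}\,(17\lambda)^{d/4}<1.$$

For fixed $\lambda<1/17$ and large $d$, this allows both the width and the density to be as large as $e^{cd}$, for some $c=c(\lambda)>0$.

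## 4 GLOBAL MINIMIZERS

**Without gaps, global optimality fixes the decomposition.**

**Theorem 2** (Existence and rigidity)**.** *Let $\mu$ be full.*

1. *Under (H1), a global minimizer exists at every width. Every feature of every global minimizer has frequency at most $\|\Sigma\|/\lambda<1/2$.*
2. *Let $f$ be a global minimizer with all frequencies below $1/2$. Let $f'$, of any width, have the same reconstruction almost everywhere and $\mathcal L(f')\le\mathcal L(f)$. Then the live features of $f$ and $f'$ have the same writes, up to relabeling.*

In part 2, every ablation and interchange outcome on $X$ agrees, for every readout, without any probing. The proof reads each feature off the inputs on either side of its threshold. Well-separated concepts supply no such inputs.

**With gaps, it need not.** Let $U_1,\dots,U_N$ be two-dimensional subspaces, any three of them linearly independent, with $N\ge3$. Concept $c$ is a closed arc $K_c\subset U_c\cap X$ of positive length, with midpoint $o_c$. Let $\mu_0$ choose a concept uniformly and then a uniform point of its arc. Assume, for each $c$:

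*(G1) Separation:* $\min_{x\in K_c}\langle o_c,x\rangle>\max_{c'\ne c}\max_{x\in K_{c'}}\langle o_c,x\rangle$.

*(G2) Superposition:* the origin is interior to the convex hull of $\bigcup_{c'\ne c}K_{c'}$.

For $d\ge6$, these conditions hold for short arcs in generic planes through a sufficiently dense generic set of midpoints.

**Theorem 3** (Non-identification among global minimizers)**.** *Assume (G1) and (G2), let $m=2N$, and let $\Psi=\langle G,\cdot\rangle$ with $G$ orthogonal to no $U_c$. There is an $\varepsilon_0>0$ with the following property. Let $\lambda\le\varepsilon_0$ and $\delta^2\le\varepsilon_0\lambda$, and let $\mu$ be any distribution on $X$ obtained by moving each sample of $\mu_0$ by at most $\delta$.*

*Then there is a family of global minimizers, all twins, in which exactly two features fire on each concept and on no other. Ranking the concepts by the largest mean ablation effect among their features gives all $N!$ orders within this family.*

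Features of different concepts have disjoint firing sets, so relabeling cannot account for these orders. The $N!$ members can also be chosen so that corresponding encoder rows, and corresponding decoder rows, have cosine similarity arbitrarily close to one (Eq. (4)). Matching by cosine similarity would report that they found the same features.

## 5 RELATED WORK

**Non-identification from interventions.** The question and the device of cancelling writes come from Anonymous (2027). Their alternative SAE has a higher loss than the original and is not claimed to be optimal. Theorems 1 and 3 place the ambiguity among minimizers, and Theorem 2 gives conditions that exclude it. Fisher et al. (2019) study variable importance across near-optimal predictors, whose predictions may differ.

**Sparse dictionaries.** Spielman et al. (2012) prove recovery under a sparse generative model. Nelson et al. (2026) study SAE identifiability, and Dorrell (2026) derives structure from optimality in norm-penalized dictionary learning. Paulo & Belrose (2025) document variation across training seeds. Engels et al. (2025) find multidimensional features, and it is a familiar thought that such features lack a preferred basis. Theorem 3 needs more, because the $L_0$ penalty could select a basis by switching one feature off near the edge of a concept. Its proof shows that superposition prevents this.

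**Duplicated units.** Fukumizu & Amari (2000) showed that duplicating a hidden unit of a smooth network gives a line of critical points, parts of which are local minima under a definiteness condition. Martinelli et al. (2025) study channels along which similar neurons acquire diverging, cancelling weights. Proposition 2 uses the jump in the activation, needs no curvature condition, and holds against a penalty on each duplicate.

**Existence of minimizers.** Diverging, cancelling terms can prevent a best approximation from existing (de Silva & Lim, 2008). The strategy for Proposition 1 is due to Dereich et al. (2024), who treat shallow ReLU networks by adjoining discontinuous limits and showing that they are suboptimal. Vector outputs, jumps, ties and the $L_0$ term require the additional arguments of Lemmas 3–5.

## 6 LIMITATIONS

**Optimality and reachability.** We take "trained" to mean a minimizer of the exact population objective. We do not prove that straight-through training reaches these minimizers, and we report no experiments.

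**Size and visibility.** The constant $C$ is not estimated and may be large. The triples of Theorem 1 are visible through co-activation, and merging one is a nonlocal step that lowers the loss. The pairs of Theorem 3 admit no improvement.

**Objective and data.** Penalties on write magnitude, weight decay and TopK selection are not covered. (H1) can fail for data with a dominant principal component. Theorem 3 has one concept per input and an unquantified $\varepsilon_0$.

**Uniqueness.** Theorem 2 compares SAEs with a common reconstruction. It does not assert that the optimal reconstruction is unique.

## 7 CONCLUSION

Matching the JumpReLU loss, even input by input and at a local minimum, does not in general identify a feature ranking. A sparse global optimum is determined by its reconstruction when the density is positive and continuous, and this can fail when concepts are separated. In both negative results, the joint effect of features that share a firing set is invariant. Such features should be ablated and ranked as a group.

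## A FULL PROOFS

In A.1–A.4, $\mu$ is full. Affine functions carry the Euclidean norm of their coefficients. We freely rescale a nonconstant affine function to a gate.

### A.1 Geometry of gates

For a gate $s$ with $|t|<1$, its *rim* is $\Gamma=X\cap\{s=0\}$. A nonempty open subset of $X$ affinely spans $\mathbb R^d$. Since $d\ge3$, an affine function that is not a multiple of $s$ is nonzero almost everywhere on $\Gamma$.

Near $\Gamma$ we use coordinates

$$x=(t+\sigma)n+\sqrt{1-(t+\sigma)^2}\,\omega,\qquad \omega\perp n,\quad\|\omega\|=1,$$

so that $\sigma=s(x)$. In these coordinates $\mu$ has a continuous positive density. Its value at $\sigma=0$ defines a positive measure $\nu$ on $\Gamma$. Curves of constant $\omega$ are *meridians*. If gates $s'\to s$, then $\partial_\sigma s'\to1$ uniformly near $\Gamma$, so $s'$ crosses zero there exactly once on each meridian.

If distinct gates $s',s''$ tend to $s$, the linear part of $s''-s'$ is orthogonal to $n'+n''$. Hence

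$$\text{no limit point of }\ \frac{s''-s'}{\|s''-s'\|}\ \text{ is a multiple of }s. \tag{2}$$

**Lemma 2** (Mass of a wedge)**.** *Let $O\subset X$ be open and meet $\Gamma$. There are $c_1,c_2>0$ such that, for gates $s',s''$ near $s$, the set $W$ on which exactly one is positive satisfies*

$$c_1\|s'-s''\|\le\mu(W\cap O)\le\mu(W)\le c_2\|s'-s''\|.$$

*Proof.* Put $\eta=\|s'-s''\|$. On $W$ we have $|s'|\le\sqrt2\,\eta$, which gives the upper bound.

Suppose $\mu(W\cap O)/\eta\to0$ along a sequence $s',s''\to s$. By (2), after passing to a subsequence and possibly exchanging the gates, $s''-s'\ge c\eta$ on a fixed coordinate box in $O$ centered on $\Gamma$, with $c>0$. The part of this box where $-c\eta<s'\le0$ lies in $W$ and has mass at least a constant times $\eta$. This is a contradiction. □

### A.2 Existence of the tied optimum

A triple can write exactly the maps $\mathbf 1[s>0](J+su)$. Every bundle can therefore write $\operatorname{relu}(s)u$. Put $L^\circ=\inf_{\mathcal T_q}\mathcal L$.

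**Lemma 3** (Pruning)**.** *A bundle of size $k$ and frequency $p$ can be made dead, leaving the other gates unchanged, with a change in loss of at most $k(\|\Sigma\|-\lambda p)$.*

*Proof.* Let $P$ be the orthogonal projection onto the span of the bundle's decoder rows. Replace every $v_i$ by $(I-P)v_i$ and $b$ by $(I-P)b+P\,\mathbb Ex$. The bundle now writes zero and can be switched off, saving $k\lambda p$. The new residual is $(I-P)(x-\hat x)+P(x-\mathbb Ex)$, so the mean squared error grows by at most $k\|\Sigma\|$. □

**Limit blocks.** Let $\mathcal B$ be a set of $N$ bundles containing $k$ features in total. An affine map $A$ is *admissible* for $\mathcal B$ at the gate $s$ if

$$A=J+su+\sum_{l=1}^{N-1}\varphi_l\,e_l, \tag{3}$$

where the $\varphi_l$ are scalar affine functions, $J,u,e_l\in\mathbb R^d$, and $J=0$ unless $\mathcal B$ contains a triple. The corresponding *block* writes $\mathbf 1[s>0]A$ and counts as $k$ firings on $\{s>0\}$. A *generalized SAE* consists of a bias, genuine bundles and blocks, with each bundle used at most once.

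Every generalized SAE has loss at least $L^\circ$. To see this, choose a *lead* bundle in each block, a triple if there is one. Let it write $\mathbf 1[s>0]\big(J+s(u-\sum_le_l/\varepsilon)\big)$, and let the other bundles write $\operatorname{relu}(s+\varepsilon\varphi_l)\,e_l/\varepsilon$. The total is

$$\mathbf 1[s>0](J+su)+\sum_le_l\,\frac{\operatorname{relu}(s+\varepsilon\varphi_l)-\operatorname{relu}(s)}{\varepsilon}.$$

As $\varepsilon\to0$, this converges boundedly and almost everywhere to the block's write. The firing counts converge in the same way.

**Lemma 4** (Limits of colliding bundles)**.** *Consider a sequence of parameters for $\mathcal B$ in which all gates tend to $s$, with $|t|<1$, and $\sum_iz_iv_i\to A$ as affine maps. Suppose the total write $F=\sum_ia_iv_i$ is bounded in $L^2$ on a fixed neighborhood of some point of $\Gamma$. Then $A$ is admissible for $\mathcal B$, or $\mathbf 1[s>0]A$ is the write of a single feature.*

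*Proof.* We suppress the sequence index and pass to subsequences as needed.

Suppose $\mathcal B$ contains a triple. The coordinates of $\sum z_iv_i$ lie in the span of $1$ and the $N$ gates. These spaces converge in a Grassmannian to a space of dimension at most $N+1$ containing $1$, $s$ and the coordinates of $A$. Extending $\{1,s\}$ to a basis gives (3).

Now suppose all bundles are single features. Let $E$ be the limit of $\operatorname{span}\{z_1,\dots,z_N\}$. It has dimension at most $N$ and contains the coordinates of $A$. If $s\in E$, we obtain (3) with $J=0$. Assume $s\notin E$.

*The activations vary no faster than the gates.* Eventually all $\beta_i>0$, since otherwise $s\in E$. Rescale so that $z_i=1+\psi_is_i$ with $\psi_i\ge1/\Theta$. The $\psi_i$ are bounded, since otherwise $z_i/\psi_i\to s$. Moreover,

$$z_i-z_l=(\psi_i-\psi_l)s_i+\psi_l(s_i-s_l).$$

If $|\psi_i-\psi_l|$ were not $O(\|s_i-s_l\|)$, division by $\psi_i-\psi_l$ would again give $s\in E$. Hence $\|z_i-z_l\|=O(\|s_i-s_l\|)$.

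*Choice of a meridian.* We may assume that each pair of gates is either always equal or always distinct, and that the normalized differences converge. By (2) and Fatou's lemma, some meridian through the given neighborhood has two properties:

- all these limits are nonzero at its rim point;
- along a subsequence, $\int\|F\|^2d\sigma$ stays bounded over a fixed interval around $\sigma=0$.

Let $\sigma_i$ be the zero of $s_i$ on this meridian. Evaluating $s_i-s_l$ at $\sigma_l$ gives $\|s_i-s_l\|=O(|\sigma_i-\sigma_l|)$. So there is a constant $K$ with

$$\sup_X|z_i-z_l|\le K|\sigma_i-\sigma_l|.$$

*Summation by parts.* Order the features so that $\sigma_1\le\dots\le\sigma_N$, and put

$$V_l=v_1+\dots+v_l,\qquad T=\sum_{l<N}(\sigma_{l+1}-\sigma_l)\|V_l\|.$$

For every $l\le N$,

$$\sum_{i\le l}z_iv_i=z_lV_l+\sum_{i<l}(z_i-z_{i+1})V_i,$$

and the last sum has norm at most $KT$ on $X$. On the interval $(\sigma_l,\sigma_{l+1})$ of the meridian, the left side equals $F$ and $z_l\ge1$. Thus $\|V_l\|\le\|F\|+KT$ there. Integration gives

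$$T\le\int_{\sigma_1}^{\sigma_N}\|F\|\,d\sigma+K(\sigma_N-\sigma_1)\,T.$$

Since $\sigma_N-\sigma_1\to0$, Cauchy–Schwarz gives $T\to0$. Taking $l=N$ above, we get $A=\lim z_NV_N=(1+\psi s)v$ for some $\psi\ge1/\Theta$ and some $v$. □

**Lemma 5** (Splitting a block)**.** *Suppose a generalized SAE has a block with $N\ge2$ bundles and $|t|<1$, whose hyperplane is used by no other term. Then some generalized SAE has strictly smaller loss.*

*Proof.* Write $A$ as in (3). Choose a unit vector $e\in\operatorname{span}\{e_l\}$, or any unit vector if that span is zero. Put $\Pi=I-ee^\top$ and $\varphi=\langle e,A\rangle$. Then

$$A=\Pi J+s\,\Pi u+B+\varphi e,\qquad B=\sum_l\varphi_l\,\Pi e_l.$$

The vectors $\Pi e_l$ span at most $N-2$ dimensions, so $B$ can be written with $N-2$ terms. Remove a non-lead bundle, of size $k'$, and call the remaining set $\mathcal B'$.

If $\varphi$ is a multiple of $s$, then $A$ is admissible for $\mathcal B'$. Making the removed bundle dead lowers the loss.

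Otherwise, for small $\varepsilon$ of either sign, put $s_\pm=s\pm\varepsilon\varphi/2$ and replace the block by

$$F_\varepsilon=\mathbf 1[s_+>0]\,(\Pi J+s_+\Pi u+B)+e\,\frac{\operatorname{relu}(s_+)-\operatorname{relu}(s_-)}{\varepsilon}.$$

The terms involving $s_+$ form an admissible block for $\mathcal B'$. The removed bundle writes the term involving $s_-$. The functions $F_\varepsilon$ are uniformly bounded. We average the losses obtained from $\varepsilon$ and $-\varepsilon$.

Outside the layer $\{|s|\le|\varepsilon\varphi|/2\}$, the firing count is unchanged and the write changes by $\mathbf 1[s>0]\,\varepsilon\varphi\,\Pi u/2$. This is odd in $\varepsilon$, so it changes the averaged loss by $O(\varepsilon^2)$.

Inside the layer, consider a rim point $y$ with $\varphi(y)\ne0$ that lies on no other hyperplane. Almost every rim point qualifies, and all other terms are continuous there. Along the meridian through $y$, the position $\zeta=\frac12+s/|\varepsilon\varphi|$ is asymptotically uniform on $(0,1)$. With $A$ and $\varphi$ evaluated at $y$, the limiting states are:

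| Configuration | Write | Firings |
|---|---|---|
| Original, $\zeta<1/2$ | $0$ | $0$ |
| Original, $\zeta>1/2$ | $\Pi A+\varphi e$ | $k$ |
| Split, $\varepsilon\varphi>0$ | $\Pi A+\zeta\varphi e$ | $k-k'$ |
| Split, $\varepsilon\varphi<0$ | $\zeta\varphi e$ | $k'$ |

Average over $\zeta$ and the sign of $\varepsilon$. Both configurations have mean write $A/2$ and mean count $k/2$. The variance of the write is $\|\Pi A\|^2/4+\varphi^2/4$ originally and $\|\Pi A\|^2/4+\varphi^2/12$ after splitting. The mean pointwise loss therefore falls by $\varphi^2/6$.

The layer has thickness $|\varepsilon\varphi(y)|+O(\varepsilon^2)$. By dominated convergence, the averaged loss changes by

$$-\frac{|\varepsilon|}{6}\int_\Gamma|\varphi|^3\,d\nu+o(|\varepsilon|).$$

The integral is positive, so one of the two signs lowers the loss. □

*Proof of Proposition 1.* Take a minimizing sequence in $\mathcal T_q$. By Lemma 3 we may assume that all frequencies are at most $\|\Sigma\|/\lambda<1/2$. Give dead bundles $t=1$, and pass to a subsequence along which all gates converge.

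A bundle whose limit has $t=1$ eventually fires only within any given neighborhood of one point. Group the other bundles by their limit gates $s^c$. Different groups have different hyperplanes, because opposite gates would have frequencies summing to one. Let $Z$ be the union of the limit rims and the finitely many exceptional points.

On each compact subset of $X\setminus Z$, the reconstruction eventually equals

$$b+\sum_c\mathbf 1[s^c>0]A_c,$$

where $A_c=\sum z_iv_i$ over group $c$. Choose a point of rim $c$ lying in no other part of $Z$, and two small closed caps near it, one on each side of the rim. The reconstructions are bounded in $L^2$, so the affine maps on both caps are bounded. Their difference $A_c$ is therefore bounded. This holds for every $c$, and then $b$ is bounded too.

Pass to limits of $b$ and the $A_c$. Charge each limit term for all the features in its group. By Fatou's lemma and convergence of the frequencies, the resulting loss is at most $L^\circ$.

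Near the chosen point of rim $c$, all other contributions are bounded along the sequence. The total write of group $c$ is thus bounded in $L^2$ there, and Lemma 4 applies. Each limit term is an admissible block or the write of one feature. The limit is therefore a generalized SAE with loss at most $L^\circ$.

No generalized SAE has loss below $L^\circ$. A group with two or more bundles would permit a strict improvement: by Lemma 5 if its limit is admissible, and by dropping the charge for unused bundles otherwise. Each group therefore has one bundle, and the limit belongs to $\mathcal T_q$. □

### A.3 Locking and its consequences

*Proof of Proposition 2.* For each triple $g$, choose an open set $O_g$ that meets its rim and whose closure misses the rims of the other triples. For $f$ near $f_\xi$, let $W_g$ be the set where some but not all features of triple $g$ fire. Lemma 2 gives constants independent of $\xi$ with

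$$\mu(W_g\cap O_g)\ge c_1\eta_g,\qquad\mu(W_g)\le c_2\eta_g.$$

For $f$ close enough to $f_\xi$, the set $O_g$ misses $W_h$ whenever $h\ne g$.

Below, $B$ is a sufficiently large constant depending only on $f^\circ$ and $\lambda$. The required closeness of $f$ to $f_\xi$ may depend on $\xi$.

*(a) The tied loss is bounded.* In $\bar f$, each bundle's total affine map is close to that of $f^\circ$. Hence $\ell_{\bar f}\le B$ on $X$.

*(b) Outside the wedges.* Off $\bigcup_gW_g$, the same features fire in $f$ and $\bar f$. The reconstructions differ by a sum of terms $\alpha_i(s_i-\bar s_i)v_i$, where $\bar s_i$ is the gate in $\bar f$. For a feature in triple $g$, this term is $O((1+\|\xi_g\|)\eta_g)$. By (a),

$$\ell_f-\ell_{\bar f}\ge-B\sum_g(1+\|\xi_g\|)\eta_g .$$

*(c) Inside a wedge.* On $W_g\cap O_g$, every other triple is entirely on or entirely off. The input minus the bias and all writes outside triple $g$ therefore has norm at most $B$. The gates of triple $g$ tend uniformly to zero on $W_g$ as $f\to f_\xi$. By (1), the writes of its features, when they fire, approach

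$$\xi_g,\qquad-4\xi_g+6u-2J,\qquad3\xi_g+3J-6u.$$

Every nonempty proper subset of $\{1,-4,3\}$ has a sum of absolute value at least one. The triple's write thus has norm at least $\|\xi_g\|-B$. If $\|\xi_g\|\ge2B$, it follows that $\ell_f\ge(\|\xi_g\|-2B)^2$ there.

On the rest of the wedges, use $\ell_f\ge0$. Combining the three estimates gives

$$\mathcal L(f)-\mathcal L(\bar f)\ge\sum_g\eta_g\Big[c_1(\|\xi_g\|-2B)^2-c_2B-B(1+\|\xi_g\|)\Big].$$

Each bracket is at least one once $\|\xi_g\|$ exceeds a constant $C$. □

*Proof of Theorem 1.* Let $f^\circ$ be the minimizer from Proposition 1. Leaving all triples dead shows that $\mathcal L(f^\circ)\le L^\star_{m-3q}$.

No minimizer of $\mathcal T_q$ has a dead triple. By (H2), its residual $r=x-\hat x$ satisfies $\|r(x_0)\|^2>3\lambda$ at some point $x_0$ lying on none of its hyperplanes. A dead triple could write the constant $r(x_0)$ on a small cap around $x_0$. By continuity of $r$ at $x_0$, this would lower the loss.

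All triples of $f^\circ$ are therefore live. Also $\mathcal L(f^\circ)<L^\star_{m-3q}$. Otherwise an optimum of width $m-3q$, which exists by Proposition 1 with no triples, would give a minimizer of $\mathcal T_q$ with dead triples. Applying Lemma 3 to $3q$ single features gives $L^\star_{m-3q}\le L^\star_m+3q\|\Sigma\|$.

Define $f_\xi$ by (1), and designate the first feature of each triple. Lemma 1 gives part 2, and part 3 follows from the bounds just proved. For $f$ near $f_\xi$, Proposition 2 gives

$$\mathcal L(f)\ge\mathcal L(\bar f)\ge\mathcal L(f^\circ)=\mathcal L(f_\xi),$$

which is part 1. □

*Proof of Corollary 1.* For part 1, choose $y_g$ arbitrarily far from the origin with the desired value of $\Psi(y_g)$, and set $\xi_g=(x_g-y_g)/a_g(x_g)$. The open interval $\Psi(x_g)-\operatorname{range}\Psi$ contains zero and every ordinary feature's effect at $x_g$. The ordering claims follow.

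For part 2, the mean effect is $\mathbb E[a_g]\langle\nabla\Psi,\xi_g\rangle$, with $\mathbb E[a_g]>0$. Choose the component of $\xi_g$ along $\nabla\Psi$ to give the desired value, and add a large orthogonal component. □

**Transformer readouts are open.** Pre-norm blocks with continuous activation functions add bounded continuous vectors to the stream. A logit difference after a final RMSNorm with stabilizer $\epsilon>0$ thus has the form

$$\Psi(h)=\frac{\langle w,y\rangle}{\sqrt{\|y\|^2/d+\epsilon}},\qquad y=h+\text{a bounded continuous function of }h,$$

with $w\ne0$. Its values lie strictly between $\pm\sqrt d\,\|w\|$ and approach these endpoints along the rays through $\pm w$. The exterior of a ball is connected, so every intermediate value occurs there.

*Proof of Proposition 3.* Suppose an SAE violates (H2). Its loss is at most $\operatorname{tr}\Sigma\le1$. By Markov's inequality, at most $2/\lambda$ features fire with probability at least $1/2$. On that event, $x$ lies within $\sqrt{3\lambda}$ of one of at most $(m+1)^{2/\lambda}$ linear subspaces. We may take their dimensions to lie between $1$ and $2/\lambda+1\le d/2$.

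For uniform $x$, an orthogonal projection $P$ of rank $j<d$, and $0<\gamma<1$, Dasgupta & Gupta (2003, Lemma 2.2) give

$$\Pr\big(\|Px\|^2\le\gamma j/d\big)\le e^{(j/2)(1-\gamma+\ln\gamma)}\le(e\gamma)^{j/2}.$$

Our hypothesis forces $17\lambda<1$. Apply the bound to each orthogonal complement, with $j\ge d/2$ and $\gamma=3\lambda d/j\le6\lambda$. Each neighborhood has uniform measure at most $(17\lambda)^{d/4}$. Hence $1/2\le(\max\rho)(m+1)^{2/\lambda}(17\lambda)^{d/4}$, a contradiction. □

### A.4 Rigidity

*Proof of Theorem 2.* Part 1 follows from Proposition 1 with $q=0$ and Lemma 3.

For part 2, every live feature of $f$ has a nonzero write, since otherwise it could be switched off. No two live features share a gate $s$. If they did, their total $\mathbf 1[s>0](J+su)$ could be rewritten at equal loss as

$$\mathbf 1[s>0](s+1)J+\operatorname{relu}(s)(u-J).$$

Raise the second feature's threshold to $\varepsilon$. On $\{0<s\le\varepsilon\}$, this saves $\lambda$ and changes the squared error by $O(\varepsilon)$. Nothing changes elsewhere, which contradicts optimality for small $\varepsilon$. Opposite gates are excluded because frequencies are below $1/2$. The live features of $f$ therefore have distinct hyperplanes.

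Take a point of the rim of feature $i$ that lies on no other hyperplane of $f$ or $f'$. The affine maps representing the reconstruction on its two sides differ by $z_iv_i\ne0$. So $f'$ has a feature on this hyperplane, with frequency either $p_i$ or $1-p_i>p_i$.

The reconstructions agree and $\mathcal L(f')\le\mathcal L(f)$, so the total frequency of $f'$ is at most that of $f$. Thus $f'$ has exactly one feature on each of these hyperplanes, with the same orientation, and no other live feature. The affine map of that feature is the difference $z_iv_i$. □

### A.5 Global minimizers with gaps

*Proof of Theorem 3.* Couple $x\sim\mu$ with $x_0\sim\mu_0$ so that $\|x-x_0\|\le\delta$, and let $c$ be the concept of $x_0$. For a vector $b$ and planes $V=(V_1,\dots,V_N)$, put

$$\mathcal E(b,V)=\mathbb E\operatorname{dist}(x,b+V_c)^2.$$

*Step 1: the family.* Choose $\theta_c$ strictly between the two sides of (G1). By (G2), $0<\theta_c<1$. Let $\mathcal N$ be a small compact neighborhood of $(0,U)$, and let $(b,V)\in\mathcal N$. Choose an orthonormal basis $g_c,e_c$ of $V_c$ with $g_c$ near $o_c$ and $\langle G,e_c\rangle\ne0$. For small $\kappa_c>0$, use two features with threshold $\theta_c$ and

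$$z_c^\pm(x)=\langle g_c\pm\kappa_ce_c,\ x-b\rangle,\qquad v_c^\pm=\tfrac12\big(g_c\pm e_c/\kappa_c\big). \tag{4}$$

If $\mathcal N$, $\delta$ and the $\kappa_c$ are small enough, both features fire exactly on concept $c$. Their writes sum to the orthogonal projection of $x-b$ onto $V_c$. These SAEs are therefore twins, with loss $2\lambda+\mathcal E(b,V)$.

As $\kappa_c\to0$, the two mean effects are

$$\pm\frac{\langle G,e_c\rangle}{2\kappa_c}\,\mathbb E\big[\langle g_c,x-b\rangle\,\mathbf 1_{\text{concept }c}\big]+O(1).$$

The expectation is positive, so the larger effect tends to $+\infty$. Choosing the $\kappa_c$ in succession realizes any order of the concepts.

Now take $(b,V)$ to minimize $\mathcal E$ on $\mathcal N$. Its value satisfies $\mathcal E_{\min}\le\mathcal E(0,U)\le\delta^2$. It remains to show that no SAE has loss below $2\lambda+\mathcal E_{\min}$ when $\varepsilon_0$ is small.

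If this fails, there is a sequence of instances with $\lambda\to0$ and $\delta^2/\lambda\to0$, and SAEs satisfying

$$\mathcal L<2\lambda+\mathcal E_{\min}\le2\lambda+\delta^2.$$

From here on, $b$ and $v_i$ are the parameters of these SAEs. We pass to subsequences freely.

*Step 2: two features serve each concept.* For each set $T$ of at most two features, the flat $b+\operatorname{span}\{v_i:i\in T\}$ either converges to a flat $A_T$ of dimension at most $|T|$ or leaves every bounded set. In the second case put $A_T=\emptyset$.

Since $\mathcal L\to0$, we have $\hat x-x_0\to0$ in probability. The probability of concept $c$ together with active set $T$ thus has limit superior at most $\mu_0(K_c\cap A_T)$. This is zero unless $A_T=U_c$, because a line meets an arc in at most two points.

So fewer than two features fire with probability $o(1)$. The loss bound then shows that exactly two fire with probability $1-o(1)$, and that

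$$\mathbb E\|x-\hat x\|^2=o(\lambda). \tag{5}$$

Each concept therefore has a pair $T_c$ with $A_{T_c}=U_c$. Its normalized decoder rows converge to unit vectors $\bar v_i\in U_c$. Distinct planes meet only at zero, so the pairs $T_c$ are disjoint. They exhaust the $2N$ features, and each is unique. The bias lies in the flats converging to $U_1$ and $U_2$, and these planes are independent, so $b\to0$. On concept $c$, the active set is $T_c$ with probability $1-o(1)$.

*Step 3: no decoder line meets its arc.* Let $T_c=\{i,i'\}$. The frequency of feature $i$ tends to $1/N$, so its gate $s_i$ stays bounded and converges to some gate $s$. We have $s\ge0$ on $K_c$ and $s\le0$ on the other arcs. By (G2), $s(0)<0$. In particular, $s$ is nonconstant on $U_c$.

Let $e$ be a unit vector in $\operatorname{span}\{v_i,v_{i'}\}$ orthogonal to $v_{i'}$, with limit $\bar e\in U_c$. When the active set is $T_c$,

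$$\langle e,\hat x-b\rangle=\gamma\,s_i(x)+\gamma'$$

for scalars $\gamma,\gamma'$ that do not depend on $x$. Divide by $1+|\gamma|+|\gamma'|$ and pass to the limit. This gives a relation

$$\gamma_0\langle\bar e,\cdot\rangle=\gamma_1s+\gamma_2,\qquad(\gamma_0,\gamma_1,\gamma_2)\ne0,$$

on $K_c$, and hence on its affine span $U_c$. Both $s$ and $\langle\bar e,\cdot\rangle$ are nonconstant there, so $\gamma_0$ and $\gamma_1$ are nonzero. It follows that $s=s(0)<0$ on the line $\mathbb R\bar v_{i'}$, and this line misses $K_c$. By symmetry, so does $\mathbb R\bar v_i$.

*Step 4: a pointwise lower bound.* Let $|T|\le2$ and $T\ne T_c$. Then $A_T$ is the origin, a line $\mathbb R\bar v_i$, another concept's plane, or the span of two limit rows from different concepts. Any three planes are independent, so $A_T$ meets $U_c$ only at zero or in one of the lines of Step 3. It therefore misses $K_c$. By compactness there is an $r_0>0$ such that, eventually, active set $T$ causes squared error at least $r_0$ on every input of concept $c$.

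Write $D_c(y)$ for $y$ minus its projection onto $b+\operatorname{span}\{v_i:i\in T_c\}$. By (5) and $\delta^2=o(\lambda)$, the affine maps $D_c/\sqrt\lambda$ tend to zero in measure on $K_c$. Their restrictions lie in a finite-dimensional space, so they tend to zero uniformly on $K_c$. Since $D_c$ is 1-Lipschitz, eventually $\|D_c(x)\|^2\le\lambda$ on every input of concept $c$.

It follows that, for every possible active set,

$$\ell(x)\ge2\lambda+\|D_c(x)\|^2.$$

For active set $T_c$, this holds by the definition of $D_c$. If three or more features fire, then $\ell\ge3\lambda$. For any other active set, $\ell\ge r_0\ge3\lambda$ eventually.

The bias and the planes spanned by the pairs $T_c$ eventually lie in $\mathcal N$. Taking expectations gives $\mathcal L\ge2\lambda+\mathcal E_{\min}$, a contradiction. □
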